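# ON THE CONVERGENCE OF ACTOR-CRITIC ALGORITHMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Konda and Tsitsiklis on the convergence of actor-critic algorithms for average cost Markov decision processes with Polish state and action spaces. One argument covers both the TD(1) and the TD($\lambda$) critic. The eligibility trace is removed by a telescoping identity, and a logarithmic Lyapunov function gives the stability and the convergence of the critic in a single step. The only limit theorem that we quote from probability is the convergence of $\mathcal L^2$-bounded martingales.

## 1. Introduction

An actor-critic algorithm improves a parameterized policy along a single simulated trajectory. The critic fits a linear approximation of the value function by temporal difference (TD) learning. The actor moves more slowly, and uses this approximation to estimate the gradient of the average cost. Konda and Tsitsiklis [9] and Sutton et al. [18] observed that the estimate can be asymptotically unbiased if the features of the critic span the score functions of the policy.

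The main theorem of [9], Theorem 6.3 there, turns this observation into a convergence result. With a TD(1) critic, the gradient tends to zero along a subsequence. With a TD($\lambda$) critic, the same holds up to an error that vanishes as $\lambda\to1$. The state and action spaces are Polish, costs and features may be unbounded, and no iterate is projected or assumed to be bounded.

The proof in [9] adjoins the eligibility trace to the Markov chain. It then verifies, separately for each critic, the six hypotheses of a tracking theorem proved in a companion paper [10]. The smoothness of the average cost and of the solutions to the Poisson equations is obtained in a further report [11], by regenerative and likelihood ratio methods. The proof also draws on the theory of geometric ergodicity [13], and on [1] for the noise in the actor.

We know of no other proof in this generality, and later work addresses different settings. Karmakar and Bhatnagar [7] assume that the iterates are bounded. Mahadevan et al. [12] prove boundedness for two time scales, but with a fixed noise chain and a globally stable equilibrium for the slow dynamics. Wang et al. [20] obtain rates with compatible features, for bounded rewards and a projected critic. Haque and Maguluri [5] obtain rates under unbounded Markov noise, for a single projected iteration.

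In this paper, we prove the whole theorem, including the parts that [9] delegates to other sources. Three devices shorten the argument.

(a) We compute modulo martingale differences, telescoping terms, and terms of the order of the step-size. The eligibility trace then disappears in three lines (Lemma 5.3), for both critics at once. No enlarged Markov chain is needed.

(b) We measure the error $e$ of the critic by $\ln(1+|e|^2)$. The noise is then multiplied only by coordinates of the unit vector $(1,e)/\sqrt{1+|e|^2}$, which moves slowly however large $e$ is. Hence boundedness needs no separate proof (Theorem A.1). Moments of $e$ are never used; they can diverge for iterations of this kind [2, 5].

(c) The invariant measure, the Poisson equation, and the mean effect of the trace all come from one geometric series (Lemma 4.2). Their Lipschitz dependence on the policy follows from the resolvent identity. No mixing rate is needed, and no solution of a Poisson equation is differentiated.

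Several ingredients are borrowed. The treatment of Markov noise through the Poisson equation is that of Métivier and Priouret; see [1]. The residual kernel in Lemma 4.3 is Nummelin's [14]; see [4, 6] for its use with drift conditions. The difference identity behind the gradient formula goes back to Schweitzer [16]; see also [3]. State-dependent trace decay appears in [17]. The kernel $T_\theta$ for TD($\lambda$) and the rescaling of the average cost estimate come from [19, 9], and Dirichlet forms are used for TD learning in [15]. Splitting a linear system into a logarithmic radius and a direction is classical in stochastic stability [8]. Our contribution is the way in which (a)–(c) combine these ideas.

Sections 2 and 3 contain the model, the algorithms, and the theorem. Section 4 treats the Poisson equation and the gradient formula. Sections 5 and 6 deal with the critic and the actor. The result on linear iterations used in Section 5 is proved in the Appendix.

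## 2. Markov decision processes and parameterized policies

Let $\mathbb X$ and $\mathbb U$ be Polish state and action spaces, $p(dy|x,u)$ a transition kernel, and $c(x,u)$ a one-stage cost. For $\theta\in\mathbb R^n$, policy $\theta$ draws the action at state $x$ from a density $\mu_\theta(\cdot|x)$ with respect to a fixed measure $\nu$. All functions are measurable, and a prime denotes transposition. Put

$$
(M_\theta f)(x)=\int f(x,u)\mu_\theta(u|x)\,\nu(du),\qquad (pv)(x,u)=\int v(y)\,p(dy|x,u).
$$

The state chain has kernel $K_\theta=M_\theta p$, and the state-action chain has kernel $P_\theta=pM_\theta$.

**Assumption 2.1.** (Stability) *There are a set $\mathbb X_0$ with indicator $I_0$, a probability measure $\vartheta$ on $\mathbb X$, a function $L:\mathbb X\to[1,\infty)$, an integer $N\ge1$, and constants $\delta,b>0$ and $0\le\rho<1$ such that, for all $\theta$ and $x$,*

$$
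K_\theta^N(x,\cdot)\ge\delta I_0(x)\,\vartheta(\cdot),\qquad K_\theta L\le\rho L+bI_0 .
$$

Under any policy and from any state, the pair $(x,u)$ lies with probability 1 (w.p.1) in $\mathbb Y=\{pL<\infty\}$. We therefore consider functions of $(x,u)$ only on $\mathbb Y$.

An *envelope* is a function $q:\mathbb Y\to[0,\infty)$ such that, for each integer $d\ge1$, there is a constant $C_d$ with $M_\theta(q^d)\le C_dL$ for all $\theta$. For a function of $x$ alone, this says that $q/L^{1/d}$ is bounded for each $d$. A function is *dominated* if its absolute value is at most some envelope. A family of functions $f_\theta$ is *regular* if some envelope $q$ satisfies

$$
|f_\theta|\le q,\qquad |f_\theta-f_{\bar\theta}|\le|\theta-\bar\theta|\,q,\qquad\forall\,\theta,\bar\theta .
$$

In particular, a regular family of constants is a bounded Lipschitz function of $\theta$. Vector and matrix functions are treated componentwise.

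**Assumption 2.2.** (Policies and cost) *The densities $\mu_\theta(u|x)$ are positive and differentiable in $\theta$. The score $\psi_\theta=\nabla\ln\mu_\theta$ is regular, and $c$ is dominated.*

Lemma 4.3 will show that $K_\theta$ has a unique invariant probability measure $\pi_\theta$. Then $\eta_\theta=\pi_\theta M_\theta$ is invariant for $P_\theta$, and the average cost is $\bar\alpha(\theta)=\eta_\theta(c)$. We write $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$ for the inner product and the norm of $\mathcal L^2(\eta_\theta)$. The subscript $\theta$ is often omitted within proofs.

## 3. Actor-critic algorithms

The critic uses a feature vector $\phi_\theta(x,u)\in\mathbb R^m$. Write $Y_k=(X_k,U_k)$. Given the history $\mathcal F_k$ up to time $k$, the state $X_{k+1}$ is drawn from $p(\cdot|Y_k)$, and then $U_{k+1}$ is drawn from $\mu_{\theta_k}(\cdot|X_{k+1})$. The initial values are arbitrary, and the updates are

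$$
\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k\big(c(Y_{k+1})-\alpha_k\big),\\
r_{k+1}&=r_k+\gamma_k\big(c(Y_k)-\alpha_k+r_k'\phi_{\theta_k}(Y_{k+1})-r_k'\phi_{\theta_k}(Y_k)\big)Z_k,\\
Z_{k+1}&=\Lambda(X_{k+1})Z_k+\phi_{\theta_k}(Y_{k+1}),\\
\theta_{k+1}&=\theta_k-\beta_k\Gamma(r_k)\,r_k'\phi_{\theta_k}(Y_{k+1})\,\psi_{\theta_k}(Y_{k+1}).
\end{aligned}
$$

The two algorithms of [9] correspond to two choices of $\Lambda$.

*TD($\lambda$) critic,* $0<\lambda<1$: $\Lambda\equiv\lambda$.

*TD(1) critic:* $\Lambda(x)=1$ for $x\ne x^*$ and $\Lambda(x^*)=0$, with $x^*$ as in Assumption 3.2. In this case we set $\lambda=1$.

**Assumption 3.1.** (Critic features) *The family $\phi_\theta$ is regular. For each $\theta$, the span of its components in $\mathcal L^2(\eta_\theta)$ contains the components of $\psi_\theta$. For some $a>0$,*

$$
\|r'\phi_\theta-\eta_\theta(r'\phi_\theta)\|_\theta^2\ge a|r|^2,\qquad\forall\,r,\theta .
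$$

**Assumption 3.2.** (TD(1) critic only) *We have $\mathbb X_0=\{x^*\}$, and $(M_\theta\phi_\theta)(x^*)=0$ for all $\theta$.*

**Assumption 3.3.** (Step-sizes) *Each of the sequences $\beta_k,\gamma_k$ is positive, deterministic, nonincreasing, and square summable, but not summable. For some $d>0$, $\sum_k(\beta_k/\gamma_k)^d<\infty$. The function $\Gamma$ is positive and locally Lipschitz, and $|r|\Gamma(r)$ is bounded.*

**Theorem 3.4.** *Under Assumptions 2.1, 2.2, and 3.1–3.3, there is a constant $C_0$, independent of $\lambda$, such that*

$$
\liminf_k|\nabla\bar\alpha(\theta_k)|\le C_0(1-\lambda)\qquad\text{w.p.1.}
$$

*In particular:*

*(a) with the TD(1) critic, the lower limit is zero w.p.1;*

*(b) given $\epsilon>0$, with the TD($\lambda$) critic and any $\lambda$ close enough to 1, it is less than $\epsilon$ w.p.1.*

This contains Theorem 6.3 of [9]. Our Assumptions 2.1 and 3.2 are Assumptions 4.2 and 4.9 there. Assumptions 2.2 and 3.1 follow from Assumptions 4.4(a),(b), 4.5, and 4.8 there. Indeed, the class $\mathcal D$ of [9] consists of the families bounded in magnitude by an envelope, and a family that lies in $\mathcal D$ together with its derivative is regular, by the mean value inequality.

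The conditions on $\beta_k$ and $\gamma_k$ are unchanged. The lower bound $|r|\Gamma(r)\ge C_1$ printed in [9] cannot hold at $r=0$, and we require only $\Gamma>0$ in its place. Assumptions 4.1 (irreducibility and aperiodicity) and 4.4(c) of [9] are not needed.

## 4. The Poisson equation and the gradient of the average cost

Consider linear operators $A_\theta$ that take dominated functions, on $\mathbb X$ or $\mathbb Y$, to functions on $\mathbb X$ or $\mathbb Y$. We call the family *regular* if, for each envelope $q$ on the first space, there is an envelope $\bar q$ on the second such that

$$
|A_\theta f|\le\bar q,\qquad|A_\theta f-A_{\bar\theta}f|\le|\theta-\bar\theta|\,\bar q,\qquad\text{for all }\theta,\bar\theta\text{ and all }|f|\le q .
$$

A measure is viewed as an operator whose values are constant functions.

**Lemma 4.1.**

*(a) Sums, products, and absolute values of regular functions are regular. Sums and compositions of regular operators are regular, as is multiplication by a regular function. If $A_\theta$ and $f_\theta$ are regular, so is $A_\theta f_\theta$.*

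*(b) The operators $M_\theta$, $p$, and $\vartheta$ are regular. Hence so are $K_\theta$ and $P_\theta$.*

*Proof.* Sums and products of envelopes are envelopes, by the Minkowski and Cauchy–Schwarz inequalities. Part (a) follows by changing $\theta$ to $\bar\theta$ in one factor at a time.

If $q$ is an envelope, Jensen's inequality gives $M_\theta q\le\inf_d(C_dL)^{1/d}$, and the right-hand side is an envelope. Let $\theta(t)=\theta+t(\bar\theta-\theta)$. Since $\nabla\mu_\theta=\psi_\theta\mu_\theta$, Fubini's theorem gives, for dominated $f$,

$$
(M_{\bar\theta}-M_\theta)f=(\bar\theta-\theta)'\int_0^1M_{\theta(t)}(\psi_{\theta(t)}f)\,dt. \tag{4.1}
$$

Applying the preceding bound to the product of envelopes for $\psi_\theta$ and $f$, we see that $M_\theta$ is regular.

If $q$ is an envelope on $\mathbb X$, then $M_\theta((pq)^d)\le K_\theta(q^d)\le C_d(1+b)L$, so $p$ is regular. Finally, $\mathbb X_0$ is not empty, since otherwise $1\le K_\theta^jL\le\rho^jL$ for all $j$. Any $x\in\mathbb X_0$ gives $\delta\vartheta(L)\le K_\theta^NL(x)<\infty$, so $\vartheta$ is regular. $\square$

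We will use Lemma 4.1 without further mention. Define the Markov kernel $S_\theta=\sum_{j\ge0}2^{-j-1}K_\theta^j$. The next lemma concerns a chain that is killed at a positive rate on $\mathbb X_0$.

**Lemma 4.2.** *Let $B_\theta$ be a regular family of nonnegative kernels on $\mathbb X$, with $B_\theta1\le1-\kappa I_0$ for some $\kappa>0$. Suppose that $B_\theta\le K_\theta$ for all $\theta$, or that $B_\theta\le S_\theta$ for all $\theta$. Then $J_\theta=\sum_{j\ge0}B_\theta^j$ is regular, and is the inverse of $I-B_\theta$ on dominated functions.*

*Proof.* Fix $d$, and let $\ell=L^{1/d}$, $\epsilon=1-\rho^{1/d}$, and $\tilde b=b^{1/d}$. By Jensen's inequality and the subadditivity of $t\mapsto t^{1/d}$,

$$
\ell-K\ell\ge\epsilon\ell-\tilde bI_0 .
$$

If $B\le K$, let $w=\ell$. If $B\le S$, let $w=2\ell-K\ell+\tilde b$; the series for $Sw$ then telescopes to $\ell+\tilde b$, because $K^j\ell\le\ell+j\tilde b$. In both cases, $0\le w\le(2+\tilde b)\ell$ and $w-Bw\ge\ell-K\ell$. Therefore

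$$
(I-B)(w+\tilde b/\kappa)\ge\epsilon\ell .
$$

Applying $B^j$ and summing over $j$, we get $J\ell\le\epsilon^{-1}(2+\tilde b+\tilde b/\kappa)\ell$.

Since $d$ is arbitrary, for each envelope $q$ the function $\sup_\theta J_\theta q$ is bounded by an envelope of the form $\inf_dC_dL^{1/d}$. Thus the series converges absolutely on dominated functions and inverts $I-B$. The Lipschitz bound follows from $J_\theta-J_{\bar\theta}=J_\theta(B_\theta-B_{\bar\theta})J_{\bar\theta}$. $\square$

**Lemma 4.3.** *The kernel $K_\theta$ has a unique invariant probability measure $\pi_\theta$, and the families $\pi_\theta$ and $\eta_\theta$ are regular. There is a regular family of operators $H_\theta$ such that, for every dominated $f$,*

$$
(I-P_\theta)H_\theta f=f-\eta_\theta(f). \tag{4.2}
$$

*Proof.* Lemma 4.2 with $B=K/2$ shows that $S=(2I-K)^{-1}$ is regular. Note that $I-S=S(I-K)=(I-K)S$.

Now let $s=2^{-N-1}\delta I_0$ and $Bv=Sv-s\,\vartheta(v)$. This kernel is nonnegative by Assumption 2.1, and $B1=1-s$. By Lemma 4.2, $J=(I-B)^{-1}$ is regular, and $Js=1$. Since $\vartheta J1\ge1$, the probability measures $\pi=\vartheta J/(\vartheta J1)$ form a regular family. We have

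$$
\vartheta J(I-S)=\vartheta-(\vartheta Js)\vartheta=0,
$$

so that $\pi=\pi S$ and $\pi(I-K)=\pi S(I-K)=\pi(I-S)=0$.

Any invariant probability measure $\tilde\pi$ satisfies $\tilde\pi=\tilde\pi S=\tilde\pi B+\tilde\pi(s)\vartheta$. Iterating, and using $B^j1\downarrow0$, we get $\tilde\pi=\tilde\pi(s)\vartheta J$. Hence $\tilde\pi=\pi$.

If $v$ is dominated and $\pi(v)=0$, then $(I-K)SJv=(I-S)Jv=v-s\,\vartheta Jv=v$. Apply this to $v=M\hat f$, where $\hat f=f-\eta(f)$, and set $Hf=\hat f+pSJM\hat f$. Since $Pp=pK$, we obtain $(I-P)Hf=\hat f-pM\hat f+pM\hat f=\hat f$. $\square$

In particular, $\sup_\theta\|f_\theta\|_\theta<\infty$ for every regular family $f_\theta$, and $\bar\alpha$ is bounded. Define

$$
Q_\theta=H_\theta c,\qquad g(\theta)=\eta_\theta(\psi_\theta Q_\theta).
$$

The family $Q_\theta$ is regular, and $g$ is bounded and Lipschitz.

**Theorem 4.4.** *There is a constant $C$ such that, for all $\theta,\bar\theta$,*

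$$
|\bar\alpha(\bar\theta)-\bar\alpha(\theta)-g(\theta)'(\bar\theta-\theta)|\le C|\bar\theta-\theta|^2. \tag{4.3}
$$

*Thus $\nabla\bar\alpha=g$. Moreover, $\eta_\theta(\psi_\theta)=0$.*

*Proof.* Integrate $c-\bar\alpha(\theta)=(I-P_\theta)Q_\theta$ against $\eta_{\bar\theta}$. Using $\eta_{\bar\theta}P_\theta=\pi_{\bar\theta}M_\theta$ and (4.1), we find

$$
\bar\alpha(\bar\theta)-\bar\alpha(\theta)=\pi_{\bar\theta}(M_{\bar\theta}-M_\theta)Q_\theta=(\bar\theta-\theta)'\int_0^1\pi_{\bar\theta}M_{\theta(t)}(\psi_{\theta(t)}Q_\theta)\,dt .
$$

By the regularity of $\pi$, $M$, and $\psi$, the integrand is within $C|\bar\theta-\theta|$ of $g(\theta)$. This proves (4.3). The same argument applies to $Q_\theta+1$, and shows that the gradient also equals $g(\theta)+\eta_\theta(\psi_\theta)$. $\square$

## 5. Convergence of the critic

By conditioning, we may take the initial values and $X_1$ to be deterministic. From now on, sequences are indexed by $k\ge1$.

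### 5.1. Averaging

A random sequence $t_k$ is *tame* if $\sup_k\mathbf E|t_k|^d<\infty$ for every $d>0$. Sums and products of tame sequences are tame. For deterministic $a_k$, the symbol $\mathcal O(a_k)$ stands for $a_k$ times a tame sequence. Since $\beta_k/\gamma_k\to0$, a term that is $\mathcal O(\beta_k)$ is also $\mathcal O(\gamma_k)$.

We write $\xi_k\simeq0$ if

$$
\xi_k=\chi_k+(t_k-t_{k+1})+\mathcal O(\gamma_k),
$$

where $t_k$ and $\chi_k$ are tame, $\chi_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbf E[\chi_k|\mathcal F_k]=0$. Such sequences are tame and form a vector space. We write $\xi_k\simeq\zeta_k$ if $\xi_k-\zeta_k\simeq0$.

**Lemma 5.1.** *Suppose that $\xi_k\simeq0$.*

*(a) The series $\sum_k\gamma_k\xi_k$ and $\sum_k\beta_k\xi_k$ converge w.p.1.*

*(b) If $s_k$ is uniformly bounded and $\mathcal F_k$-measurable, and $s_{k+1}-s_k=\mathcal O(\gamma_k)$, then $s_k\xi_k\simeq0$.*

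*Proof.* (a) The martingale $\sum\gamma_k\chi_k$ is bounded in $\mathcal L^2$, so it converges. The series $\sum\mathcal O(\gamma_k^2)$ converges absolutely, since the expected absolute values are summable. Finally,

$$
\sum_{k=1}^l\gamma_k(t_k-t_{k+1})=\gamma_1t_1-\gamma_lt_{l+1}-\sum_{k=2}^l(\gamma_{k-1}-\gamma_k)t_k .
$$

The last sum converges absolutely because $\gamma_k$ is monotone, and $\gamma_lt_{l+1}\to0$ because $\sum\gamma_l^2\,\mathbf E|t_{l+1}|^2<\infty$. The same proof works for $\beta_k$, since $\sum\beta_k\gamma_k<\infty$.

(b) The sequence $s_k\chi_k$ is a tame martingale difference, and

$$
s_k(t_k-t_{k+1})=(s_kt_k-s_{k+1}t_{k+1})+(s_{k+1}-s_k)t_{k+1}.\qquad\square
$$

**Lemma 5.2.** *For every envelope $q$, the sequence $q(Y_k)$ is tame. The trace $Z_k$ is tame, and $\theta_{k+1}-\theta_k=\mathcal O(\beta_k)$.*

*Proof.* Given $\mathcal F_{k-1}$ and $X_k$, the action $U_k$ is drawn from policy $\theta_{k-1}$. Hence

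$$
\mathbf E[L(X_{k+1})\mid\mathcal F_{k-1},X_k]\le\rho L(X_k)+bI_0(X_k). \tag{5.1}
$$

Thus $\mathbf EL(X_k)$ is bounded, and so is $\mathbf E[q(Y_k)^d]\le C_d\,\mathbf EL(X_k)$. The claim about $\theta_k$ follows, because $\Gamma(r)r$ is bounded.

Let $\Pi_{j,k}=\Lambda(X_{j+1})\cdots\Lambda(X_k)$, with $\Pi_{k,k}=1$. Then

$$
Z_k=\Pi_{0,k}Z_0+\sum_{j=1}^k\Pi_{j,k}\,\phi_{\theta_{j-1}}(Y_j).
$$

For TD($\lambda$), $\Pi_{j,k}=\lambda^{k-j}$. For TD(1) and $k>j$, $\Pi_{j,k}$ is an indicator that vanishes when $X_k\in\mathbb X_0$, so (5.1) gives

$$
\mathbf E\,\Pi_{j,k}\le\mathbf E[\Pi_{j,k}L(X_{k+1})]\le\rho\,\mathbf E[\Pi_{j,k-1}L(X_k)]\le\dots\le\rho^{k-j}\,\mathbf EL(X_{j+1}).
$$

In both cases, the $\mathcal L^{2d}$ norm of $\Pi_{j,k}$ decays geometrically in $k-j$. The Minkowski and Cauchy–Schwarz inequalities now bound $Z_k$ in $\mathcal L^d$. $\square$

Let $\Lambda$ also denote multiplication by the function $\Lambda(x)$, and define

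$$
R_\theta=\sum_{j\ge0}(P_\theta\Lambda)^j=I+p\sum_{j\ge0}(\Lambda K_\theta)^j\Lambda M_\theta .
$$

Lemma 4.2 applies to $B_\theta=\Lambda K_\theta$, with $\kappa=1-\lambda$ for TD($\lambda$) and $\kappa=1$ for TD(1). Hence $R_\theta$ is regular and inverts $I-P_\theta\Lambda$.

For a family $f_\theta$, we abbreviate $f_{\theta_k}$ to $f_k$, and we do the same for operators and measures.

**Lemma 5.3.** *For every regular family $f_\theta$,*

*(a) $f_k(Y_{k+1})\simeq f_k(Y_k)\simeq\eta_k(f_k)$;*

*(b) $Z_kf_k(Y_k)\simeq\eta_k(\phi_k\,R_kf_k)$.*

*Proof.* If $v_\theta$ is regular, and $z_k$ is tame and $\mathcal F_k$-measurable, then

$$
z_k(P_kv_k)(Y_k)\simeq z_kv_k(Y_{k+1}),\qquad z_kv_k(Y_k)\simeq z_{k+1}v_k(Y_{k+1}). \tag{5.2}
$$

In the first relation, the two sides differ by a tame martingale difference. In the second, they differ by $t_k-t_{k+1}+\mathcal O(\beta_k)$, where $t_k=z_kv_k(Y_k)$.

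Take $z_k=1$. Then (5.2) gives $v_k(Y_k)\simeq v_k(Y_{k+1})\simeq(P_kv_k)(Y_k)$. The choice $v=f$ yields the first relation in (a). The choice $v=Hf$ yields the second, by (4.2).

For (b), let $v=Rf$, so that $f=v-P(\Lambda v)$. By (5.2), the recursion for $Z_k$, and (a),

$$
\begin{aligned}
Z_kf_k(Y_k)&=Z_kv_k(Y_k)-Z_k\big(P_k(\Lambda v_k)\big)(Y_k)\\
&\simeq\big(Z_{k+1}-\Lambda(X_{k+1})Z_k\big)v_k(Y_{k+1})\\
&=(\phi_kv_k)(Y_{k+1})\simeq\eta_k(\phi_kv_k).\qquad\square
\end{aligned}
$$

### 5.2. The limit of the critic

Define

$$
T_\theta=R_\theta P_\theta(I-\Lambda)=I-R_\theta(I-P_\theta).
$$

The first expression shows that $T_\theta$ is a nonnegative kernel, and the second that $T_\theta1=1$.

For TD(1), we have $P(I-\Lambda)f=(Mf)(x^*)\,P(I-\Lambda)1$. Hence $Tf$ is the constant $(Mf)(x^*)$.

For TD($\lambda$), we have $T=(1-\lambda)\sum_{j\ge0}\lambda^jP^{j+1}$. Like $P$, this kernel preserves $\eta$, and so by Jensen's inequality it does not increase $\|\cdot\|$.

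Let

$$
G(\theta)=\eta_\theta\big(\phi_\theta\,(I-T_\theta)\phi_\theta'\big),\qquad h(\theta)=\eta_\theta\big(\phi_\theta\,(I-T_\theta)Q_\theta\big).
$$

For each critic, these are bounded Lipschitz functions of $\theta$.

**Lemma 5.4.** *There is $a_0>0$, independent of $\theta$ and $\lambda$, such that $r'G(\theta)r\ge a_0|r|^2$ for all $r$.*

*Proof.* Let $f=r'\phi$, so that $r'Gr=\langle f,(I-T)f\rangle$. For TD(1), Assumption 3.2 gives $Tf=0$, and $r'Gr=\|f\|^2\ge a|r|^2$.

For TD($\lambda$), let $w=(I-\lambda P)Hf$. Then $(I-T)w=f-\eta(f)$, and $\|w\|\le2\|Hf\|\le C|r|$, with $C$ independent of $\theta$ and $\lambda$. Draw $Y$ from $\eta$, and $\tilde Y$ from $T(Y,\cdot)$. Both have law $\eta$, so $\mathbf E[(f(\tilde Y)-f(Y))^2]=2r'Gr$. By the Cauchy–Schwarz inequality,

$$
a|r|^2\le\langle f,(I-T)w\rangle=\mathbf E\big[(f(\tilde Y)-f(Y))\,w(\tilde Y)\big]\le(2r'Gr)^{1/2}\,C|r|.\qquad\square
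$$

It follows that $\bar r(\theta)=G(\theta)^{-1}h(\theta)$ is bounded and Lipschitz.

**Theorem 5.5.** *For either critic, $\alpha_k-\bar\alpha(\theta_k)\to0$ and $r_k-\bar r(\theta_k)\to0$ w.p.1.*

*Proof.* For a constant $\tau>0$, the vector $w_k=(\tau\alpha_k,r_k)$ satisfies $w_{k+1}=w_k+\gamma_k(b_k-A_kw_k)$, where

$$
b_k=\begin{pmatrix}\tau c(Y_{k+1})\\ Z_kc(Y_k)\end{pmatrix},\qquad
A_k=\begin{pmatrix}1&0\\ Z_k/\tau&Z_k\big(\phi_k(Y_k)-\phi_k(Y_{k+1})\big)'\end{pmatrix}.
$$

By (5.2), modulo $\simeq$ we may replace $\phi_k(Y_{k+1})$ by $(P_k\phi_k)(Y_k)$ in $A_k$. Lemma 5.3 then gives $b_k\simeq\bar b(\theta_k)$ and $A_k\simeq\bar A(\theta_k)$, with the bounded Lipschitz functions

$$
\bar b=\begin{pmatrix}\tau\bar\alpha\\ \eta(\phi\,Rc)\end{pmatrix},\qquad
\bar A=\begin{pmatrix}1&0\\ \eta(\phi\,R1)/\tau&G\end{pmatrix}.
$$

By Lemma 5.4,

$$
w'\bar Aw\ge\Big(\min(1,a_0)-\frac{|\eta(\phi\,R1)|}{2\tau}\Big)|w|^2,
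$$

so $\bar A$ is uniformly positive definite when $\tau$ is large. Since $R(c-\bar\alpha)=R(I-P)Q=(I-T)Q$, the solution of $\bar Aw=\bar b$ is $(\tau\bar\alpha,\bar r)$. The result now follows from Theorem A.1. $\square$

## 6. Convergence of the actor

When the critic is at its limit, its estimate of the gradient has mean

$$
\hat g(\theta)=\eta_\theta(\psi_\theta\phi_\theta')\,\bar r(\theta).
$$

**Lemma 6.1.** *There is a constant $C_0$, independent of $\theta$ and $\lambda$, such that $|g(\theta)-\hat g(\theta)|\le C_0(1-\lambda)$.*

*Proof.* Let $f=Q-\bar r'\phi$. The equation $G\bar r=h$ says that $f-Tf$ is orthogonal to the components of $\phi$, and hence to those of $\psi$. Therefore

$$
g-\hat g=\eta(\psi f)=\eta(\psi\,Tf).
$$

Recall that $\eta(\psi)=0$. For TD(1), $Tf$ is constant, and so $g=\hat g$.

For TD($\lambda$), the bound $\|(I-T)Q\|\le2\|Q\|$ and Lemma 5.4 show that $\bar r$ is bounded uniformly in $\theta$ and $\lambda$. So is $\|Hf\|=\|HQ-\bar r'H\phi\|$. Moreover,

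$$
Tf-\eta(f)=T(I-P)Hf=(1-\lambda)P(I-T)Hf .
$$

The right-hand side has norm at most $2(1-\lambda)\|Hf\|$, and the Cauchy–Schwarz inequality completes the proof. $\square$

*Proof of Theorem 3.4.* Let $F_\theta=(g(\theta)'\psi_\theta)\phi_\theta$ and $v(\theta)=\Gamma(\bar r(\theta))\bar r(\theta)$. The family $F_\theta$ is regular. Since $\bar r$ is bounded and Lipschitz, and $\Gamma$ is locally Lipschitz, the function $v$ is bounded and Lipschitz. For the same reasons, Theorem 5.5 gives

$$
\epsilon_k:=|\Gamma(r_k)r_k-v(\theta_k)|\to0\qquad\text{w.p.1.}
$$

By (4.3) and Lemma 5.2,

$$
\beta_kF_k(Y_{k+1})'v(\theta_k)\le\bar\alpha(\theta_k)-\bar\alpha(\theta_{k+1})+\beta_k\epsilon_k|F_k(Y_{k+1})|+\mathcal O(\beta_k^2). \tag{6.1}
$$

Sum (6.1) over $k\le l$, and put $\Sigma_l=\sum_{k\le l}\beta_k$. The remaining statements hold w.p.1.

The differences of $\bar\alpha$ and the terms $\mathcal O(\beta_k^2)$ have bounded partial sums. Lemmas 5.3(a) and 5.1(a), applied to $|F_\theta|$, show that $\Sigma_l^{-1}\sum_{k\le l}\beta_k|F_k(Y_{k+1})|$ is bounded. Since $\epsilon_k\to0$ and $\Sigma_l\to\infty$, the right-hand side of (6.1) sums to $o(\Sigma_l)$.

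The same two lemmas, applied to $F_\theta'v(\theta)$, allow us to replace each term on the left by its steady-state mean, with a bounded total error. Hence

$$
\limsup_l\frac1{\Sigma_l}\sum_{k\le l}\beta_k\,\Gamma(\bar r(\theta_k))\,g(\theta_k)'\hat g(\theta_k)\le0. \tag{6.2}
$$

Now $\inf_\theta\Gamma(\bar r(\theta))>0$, and Lemma 6.1 gives $g'\hat g\ge|g|\,\big(|g|-C_0(1-\lambda)\big)$. If $\liminf_k|g(\theta_k)|$ exceeded $C_0(1-\lambda)$, the coefficient of $\beta_k$ in (6.2) would eventually stay above a positive constant. This contradicts (6.2). Since $g=\nabla\bar\alpha$, the theorem follows. $\square$

## Appendix A. Tracking by linear stochastic iterations

The following theorem takes the place of the result of [10]. Its proof uses only Lemma 5.1 and the conditions on $\beta_k$ and $\gamma_k$.

**Theorem A.1.** *Let $w_k$ and $\theta_k$ be $\mathcal F_k$-measurable random vectors with*

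$$
w_{k+1}=w_k+\gamma_k(b_k-A_kw_k),\qquad\theta_{k+1}-\theta_k=\mathcal O(\beta_k).
$$

*Suppose that $A_k\simeq\bar A(\theta_k)$ and $b_k\simeq\bar b(\theta_k)$, where $\bar A$ and $\bar b$ are bounded and Lipschitz. Suppose also that $w'\bar A(\theta)w\ge a_1|w|^2$ for some $a_1>0$ and all $w,\theta$. Then*

$$
w_k-\bar A(\theta_k)^{-1}\bar b(\theta_k)\to0\qquad\text{w.p.1.}
$$

*Proof.* Since $|\bar A^{-1}|\le1/a_1$, the function $\bar w=\bar A^{-1}\bar b$ is bounded and Lipschitz. Let

$$
e_k=w_k-\bar w(\theta_k),\qquad D_k=A_k-\bar A(\theta_k),\qquad\zeta_k=b_k-A_k\bar w(\theta_k).
$$

We have $D_k\simeq0$ by assumption, and $\zeta_k=b_k-\bar b(\theta_k)-D_k\bar w(\theta_k)\simeq0$ by Lemma 5.1(b). The increment of the error is

$$
\Delta_k:=e_{k+1}-e_k=\gamma_k\big(\zeta_k-D_ke_k-\bar A(\theta_k)e_k\big)+\mathcal O(\beta_k).
$$

Put $\sigma_k=(1+|e_k|^2)^{1/2}$. Whatever the size of $e_k$, we have $\Delta_k/\sigma_k=\mathcal O(\gamma_k)$. Any two nonzero vectors satisfy $\big|x/|x|-y/|y|\big|\le2|x-y|/|x|$. Consequently, the unit vector $(1,e_k)/\sigma_k$ has increments $\mathcal O(\gamma_k)$, and Lemma 5.1(b) applies to each of its coordinates. This gives

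$$
\xi_k:=2\,\frac{e_k'}{\sigma_k}\Big(\frac{\zeta_k}{\sigma_k}-D_k\frac{e_k}{\sigma_k}\Big)+\frac{|\Delta_k|^2}{\gamma_k\sigma_k^2}\simeq0 .
$$

Let $V_k=\ln\sigma_k^2\ge0$. From $\ln(1+t)\le t$ and $|e_k|^2/\sigma_k^2=1-\exp(-V_k)$, we obtain

$$
V_{k+1}-V_k\le\frac{2e_k'\Delta_k+|\Delta_k|^2}{\sigma_k^2}\le\gamma_k\Big(-2a_1\big(1-\exp(-V_k)\big)+\xi_k+\epsilon_k\Big), \tag{A.1}
$$

where $\epsilon_k=\mathcal O(\beta_k/\gamma_k)$. With $d$ as in Assumption 3.3, we have $\sum_k\mathbf E|\epsilon_k|^d<\infty$, so $\epsilon_k\to0$ w.p.1. By Lemma 5.1(a), $\sum_k\gamma_k\xi_k$ converges w.p.1. Fix a sample path with these two properties.

Given $\epsilon>0$, let $\kappa=a_1(1-\exp(-\epsilon))$. Choose $k_0$ so that, whenever $k\ge j\ge k_0$,

$$
|\epsilon_j|\le\kappa,\qquad\kappa\gamma_j\le\epsilon,\qquad\Big|\sum_{i=j}^k\gamma_i\xi_i\Big|\le\epsilon .
$$

For $k\ge k_0$, (A.1) shows that $V_{k+1}-V_k-\gamma_k\xi_k$ is always at most $\epsilon$, and is at most $-\kappa\gamma_k$ if $V_k\ge\epsilon$. Since $V_k\ge0$ and $\sum\gamma_k=\infty$, there is an index $k_1\ge k_0$ with $V_{k_1}<\epsilon$.

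For $k>k_1$, let $j$ be the last index before $k$ with $V_j<\epsilon$. Summing the increments from $j$ to $k-1$ gives

$$
V_k\le V_j+\epsilon+\sum_{i=j}^{k-1}\gamma_i\xi_i\le3\epsilon .
$$

Thus $V_k\to0$, which means that $e_k\to0$. $\square$
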